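\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\ys}{y^\star}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Optimal approximate Bayesian computation via Sard's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $k$ summary statistics and tolerance $\epsilon$, ABC (approximate Bayesian computation) spends about $n\epsilon^{-k}$ simulations on $n$ posterior draws. The gain from QMC (quasi-Monte Carlo) has been observed to fade as $\epsilon\to0$. We determine how far any algorithm can reduce this cost. Consider simulators that are $r$-smooth functions of $d$ uniform variates and have a bounded prior predictive density, with no condition on the rank of the Jacobian. For data drawn from the model, the minimax mean cost of $n$ effective draws is, up to logarithmic factors,
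\[
n+\max_{1\le j\le k}\big(n\epsilon^{-j}\big)^{1-rj/(d-k+j)} .
\]
The power of $1/\epsilon$ thus disappears exactly when $r\ge d-k+1$, the smoothness threshold of Sard's theorem. Above the threshold, exact posterior expectations can be computed at nearly the Monte Carlo rate. Below it, no finite budget suffices for the whole class. When $d>rk$ and $\epsilon$ is small, rejection sampling is minimax optimal up to a constant among all designs that ignore the data, QMC included.
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC), which goes back to \citet{tavare}, replaces the evaluation of a likelihood by simulation. Parameters and artificial data are drawn from the model, and a draw is retained if its $k$ summary statistics fall within $\epsilon$ of the observed ones. Each retained draw takes about $\epsilon^{-k}$ simulations. This is the curse of dimensionality of ABC \citep{blum,barber}. MCMC and sequential versions \citep{marjoram,delmoral} propose better parameters, but a fresh simulation must still land in a ball of radius $\epsilon$.

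A simulator is a deterministic function of uniform variates, and one may hope to gain by choosing these well. \citet{bc} use quasi-Monte Carlo (QMC) for the variates that determine the parameter. They prove a reduction in variance, and observe that it fades as $\epsilon\to0$. Other methods steer the inputs towards the data. \citet{meeds} and \citet{forneron} solve for the parameter with the noise held fixed, and \citet{graham} run a Markov chain on the set of exact matches. These methods rely on a Jacobian of full rank, and on the success of an optimizer or the mixing of a chain. \citet{prangle} use rare event splitting, for which an idealized analysis gives a cost of order $\log^2(1/\epsilon)$. It has remained unclear when such gains can be guaranteed.

Sharp complexity results exist for neighbouring problems. \citet{bernard} bound a failure probability of a scalar Lipschitz function at the optimal rate by pruning dyadic cubes. \citet{holzmuller} find minimax rates for Gibbs measures with a smooth potential, where the cost grows as a power of the inverse temperature at every finite smoothness. The minimax theory of \citet{nguyen} concerns a different question, the statistical contraction of ABC posteriors.

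Here we determine, up to logarithms, the cost of the best possible choice of the variates, adaptive or not (Theorem~\ref{th:main}). The answer is governed by the theorem of \citet{sard}: the critical values of a map from $\R^d$ to $\R^k$ with $d-k+1$ continuous derivatives form a null set. With that much smoothness, the power of $1/\epsilon$ can be removed without any assumption on rank, connectedness or mixing. With less, it cannot be removed, and we find its exponent. We know of no earlier lower bound for ABC that covers all algorithms with control of the simulator's inputs.

The algorithm combines dyadic pruning, as in \citet{bernard}, with splitting and Russian roulette \citep{kahn}. Its analysis follows the idea of \citet{yomdin} of replacing a smooth map by polynomials on small cubes. The hard simulators are relatives of the counterexample of \citet{whitney}, in the additive form due to \citet{grinberg}. The new ingredients are a volume bound that survives the interpolation error, and a way of hiding posterior mass in such a counterexample while keeping its output density bounded.

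Section~\ref{sec:abc} defines the problem, and Section~\ref{sec:poly} collects the geometric tools. Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:opt} establishes its optimality and treats static designs and the exact posterior. Section~\ref{sec:conc} discusses the scope of the results. Proofs are in the appendix.

\section{Approximate Bayesian computation}\label{sec:abc}

\subsection{Simulators on the unit cube}

Fix integers $d\ge k\ge1$ and a real $r\ge1$, and let $s=\lceil r\rceil-1$. A simulator is a map $g:[0,1]^d\to\R^k$ from uniform variates to summary statistics. The first coordinates of $u$ generate the parameter from its prior, and the others generate the noise. Let $\|g\|_r$ be the sum of the sup norms of the derivatives of order at most $s$ and the $(r-s)$-H\"older seminorms of those of order $s$. Thus $r=1$ means Lipschitz. With $U$ uniform on the cube, our class of simulators is
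\[
\GG=\big\{g:\ \|g\|_r\le A,\ \ g(U)\text{ has a density } f\le B\big\}.
\]
The second condition holds, for instance, if the likelihood of the summaries is bounded by $B$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d,k,r,A,B$, and $|\cdot|$ is the Euclidean norm.

For $0<\epsilon\le1/2$ and data $y$, the acceptance region is $\Acc=\{u:|g(u)-y|\le\epsilon\}$. Put
\[
Z(\phi)=\int_{\Acc}\phi(u)\dd u,\qquad Z_\epsilon(y)=Z(1),\qquad
\pi_\epsilon(\phi\mid y)=Z(\phi)/Z_\epsilon(y).
\]
This is the ABC posterior of all the inputs, parameter included. The exact posterior is $\pi_0(\phi\mid y)=\EE[\phi(U)\mid g(U)=y]$.

\subsection{Precision and cost}

An algorithm receives the data and knows $d,k,r,A,B$. It calls $g$ at points that may depend on the data, on earlier outputs and on random choices. It then returns finitely many points $u^{(i)}$ with weights $W_i$ summing to one, which give the estimates $\hat\phi=\sum_iW_i\phi(u^{(i)})$. Its \emph{cost} is the number of calls plus the number of returned points.

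The data $\ys$ are drawn from the prior predictive density $f$. The algorithm has \emph{precision $n$} if
\[
\sup_{g\in\GG}\ \sup_{|\phi|\le1}\ \EE\big\{\hat\phi-\pi_\epsilon(\phi\mid\ys)\big\}^2\le\frac1n ,
\]
which is the guarantee given by $n$ independent posterior draws. We study $N^\star(n,\epsilon)$, the infimum over such algorithms of $\sup_{g\in\GG}\EE[\text{cost}]$. Both expectations are over $\ys$ and the algorithm.

Upper bounds reduce to variance bounds, as in \citet{agapiou} and \citet{bc}. Suppose that weights $w_i\ge0$ give an estimate $\hat Z(\phi)=\sum_iw_i\phi(u^{(i)})$ such that, for all $y$ and all $|\phi|\le1$,
\begin{equation}\label{eq:var}
\EE\hat Z(\phi)=Z(\phi),\qquad \Var\hat Z(\phi)\le\vartheta\,Z_\epsilon(y).
\end{equation}
Normalize the weights, or return an arbitrary point if they all vanish. Then
$Z_\epsilon(y)\{\hat\phi-\pi_\epsilon(\phi\mid y)\}=\hat\phi\{Z(1)-\hat Z(1)\}+\hat Z(\phi)-Z(\phi)$, so the mean squared error at $y$ is at most $4\vartheta/Z_\epsilon(y)$. Cut the range of $g$ into $\lesssim\epsilon^{-k}$ cells of diameter at most $\epsilon$. On each cell, $Z_\epsilon$ is at least the probability of that cell. Hence $\EE[1/Z_\epsilon(\ys)]\lesssim\epsilon^{-k}$, and
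\begin{equation}\label{eq:mse}
\EE\big\{\hat\phi-\pi_\epsilon(\phi\mid\ys)\big\}^2\lesssim\vartheta\,\epsilon^{-k}.
\end{equation}
Rejection sampling with $N$ proposals has $\vartheta=1/N$. It reaches precision $n$ at cost $\lesssim n\epsilon^{-k}$.

\section{Polynomial maps}\label{sec:poly}

\subsection{Two results from real geometry}

Let $P:\R^d\to\R^k$ be a polynomial map of degree at most $s$, and let $\sigma_1(x)\ge\dots\ge\sigma_k(x)$ be the singular values of its Jacobian $\nabla P(x)$. The first result is a quantitative form of Sard's theorem.

\begin{theorem}[{\citealp{yomdin}; \citealp[Chapter 7]{yc}}]\label{th:yomdin}
Let $\lambda_1\ge\dots\ge\lambda_k\ge0$. The image under $P$ of $\{x\in[0,1]^d:\sigma_l(x)\le\lambda_l\text{ for all }l\}$ can be covered by $C\sum_{l=0}^k\lambda_1\cdots\lambda_l$ balls of radius one, where $C$ depends only on $d,k,s$.
\end{theorem}

Empty products equal one. A set is \emph{$\Lambda$-quasi-convex} if any two of its points are joined within it by a piecewise smooth path of length at most $\Lambda$ times their distance.

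\begin{theorem}[\citealp{kp}]\label{th:kp}
For each $m$ there is a constant $\Lambda$ with the following property. Every semialgebraic subset of $\R^m\times\R^p$ can be partitioned into finitely many semialgebraic sets whose fibres over every point of $\R^p$ are $\Lambda$-quasi-convex.
\end{theorem}

\subsection{A stable volume bound}

On each cube, the algorithm will know $g$ only up to an interpolation error that is much larger than $\epsilon$. The next result bounds the volume of the acceptance region from this coarse information. Its point is that $e$ may be arbitrarily small compared with the perturbation $E$.

\begin{proposition}\label{pr:vol}
There are constants $K\ge1$ and $C$, depending only on $d,k,s$, such that for every $P$ as above, every $1$-Lipschitz $E:[0,1]^d\to\R^k$, and all $y\in\R^k$, $e,v>0$ and $1\le i\le k$,
\[
\vol\big\{x\in[0,1]^d:\ |P(x)+E(x)-y|\le e,\ \ \sigma_i(x)>K,\ \ \sigma_1(x)\cdots\sigma_i(x)\ge v\big\}\le \frac{Ce^i}{v}.
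\]
\end{proposition}

\section{Improved ABC via pruned stratification}\label{sec:algo}

\subsection{The algorithm}

Fix $\binom{d+s}{s}$ nodes in the unit cube that are unisolvent for polynomials of degree at most $s$. Let $Q$ be a dyadic cube of level $\ell$, with side $\delta=2^{-\ell}$, and let $P_Q$ interpolate $g$ at the nodes rescaled to $Q$. Taylor's formula and the stability of interpolation give a constant $C_0\ge1$ such that, with $h=C_0\delta^r$,
\begin{equation}\label{eq:interp}
\sup_Q|g-P_Q|\le h,\qquad \Lip_Q(g-P_Q)\le h/\delta .
\end{equation}
Let $L$ be the last level at which $h\ge\epsilon$. Then $L+2\lesssim\log(1/\epsilon)$, and $h<2^r\epsilon$ at level $L$. At every level up to $L$, the set $\Acc\cap Q$ is contained in
\[
S_Q=\{u\in Q:\ |P_Q(u)-y|\le2h\}.
\]

Let $i(u)$ be the number of singular values of $(\delta/h)\nabla P_Q(u)$ that exceed $K$, and let $v(u)$ be their product. They correspond to the directions in which the slope of $g$ is visible above the interpolation error. Rescale $Q$ to the unit cube, divide the outputs by $h$, and apply Proposition~\ref{pr:vol} for each $i\ge1$. For $i=0$ use the bound $\vol(Q)$. For a suitable constant $C_1$, and with $\sup\emptyset=0$, this gives
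\begin{equation}\label{eq:envelope}
\vol(\Acc\cap Q)\le M_Q:=C_1\delta^d\sup_{u\in S_Q}\frac{(\epsilon/h)^{i(u)}}{v(u)} .
\end{equation}
The algorithm discards cubes at random according to this bound. Its tuning parameter $T$ plays the role of the number of proposals in rejection sampling.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1: pruned stratified ABC.} Input: $y$, $\epsilon$, $T$.
\begin{enumerate}
\item Activate the unit cube, and give its fictitious parent the value $p=1$.
\item For $\ell=0,\dots,L$, and each active cube $Q$ of level $\ell$ with parent $Q'$:
\begin{enumerate}
\item call $g$ at the nodes of $Q$, and set $p_Q=\min(p_{Q'},TM_Q)$;
\item keep $Q$ with probability $p_Q/p_{Q'}$, using an independent coin;
\item if $Q$ is kept and $\ell<L$, activate its $2^d$ children.
\end{enumerate}
\item For each kept cube of level $L$, call $g$ at $N_Q=\lceil T\vol(S_Q)/p_Q\rceil$ independent uniform points of $S_Q$. Give weight $\vol(S_Q)/(p_QN_Q)$ to those that lie in $\Acc$, and weight zero to the others.
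\end{enumerate}
\end{minipage}}

\subsection{Estimation of the normalization constant}

\begin{proposition}\label{pr:var}
For every $g\in\GG$ and every $y$, Algorithm 1 satisfies \eqref{eq:var} with $\vartheta=(L+2)/T$.
\end{proposition}

In particular, $\hat Z(1)$ is a nonnegative unbiased estimate of $Z_\epsilon(y)$. For every data set, it has the variance guarantee of rejection sampling with $T/(L+2)$ proposals.

\subsection{Cost of posterior estimates}

The number of calls is much smaller than $T$. Define
\begin{equation}\label{eq:psi}
\alpha_j=1-\frac{rj}{d-k+j},\qquad
\Psi(n,\epsilon)=\max\Big\{n,\ \max_{1\le j\le k}\big(n\epsilon^{-j}\big)^{\alpha_j}\Big\}.
\end{equation}
Note that $\Psi(1,\epsilon)=\epsilon^{-\kappa}$, where $\kappa=\max\{0,\max_jj\alpha_j\}<k$.

\begin{proposition}\label{pr:cost}
Let $g\in\GG$ and $T\ge\epsilon^{-k}$, and let $y$ be random with any density bounded by $B$. The mean cost of Algorithm 1 is $\lesssim\Psi(T\epsilon^k,\epsilon)\log^{k+1}(1/\epsilon)$.
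\end{proposition}

By \eqref{eq:mse} and Proposition~\ref{pr:var}, precision $n\ge1$ is reached with $T\asymp n(L+2)\epsilon^{-k}$. Since $\Psi(tn,\epsilon)\le t\Psi(n,\epsilon)$ for $t\ge1$, we obtain
\begin{equation}\label{eq:upper}
N^\star(n,\epsilon)\lesssim\Psi(n,\epsilon)\log^{k+2}(1/\epsilon).
\end{equation}

\subsection{Mixed inputs}

As with the mixed sequences used by \citet{bc}, some inputs may be left to plain Monte Carlo. They may be arbitrarily many, and the simulator need not be continuous in them.

\begin{corollary}\label{co:mixed}
Let the simulator be $g(u,\omega)$, where $\omega$ is independent of $U$ and has any law from which we can sample. Suppose that $g(\cdot,\omega)\in\GG$ for every $\omega$. Pooling runs of Algorithm 1 over independent draws of $\omega$ gives precision $n$ for the posterior of $(u,\omega)$, at mean cost $\lesssim n\epsilon^{-\kappa}\log^{k+2}(1/\epsilon)$.
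\end{corollary}

\section{Optimality}\label{sec:opt}

From now on, $A$ and $B$ exceed constants that depend only on $d,k,r$. The lower bounds involve only functions of $u_1$, so they hold when the sole quantity of interest is a scalar parameter $\theta=u_1$. Put $\phi_0(u)=(u_1-2/3)_+$.

\subsection{The complexity of ABC}

\begin{proposition}\label{pr:lower}
There are positive constants $c,C,n_0$ with the following property. Let $\alpha_j>0$, and let $n\ge n_0$ and $\eta>0$ satisfy $(n\eta^{-j})^{\alpha_j}\ge Cn$. Let $0\le\epsilon\le\eta$. Suppose that a procedure returns a real-valued estimate of $\pi_\epsilon(\phi_0\mid\ys)$ with mean squared error at most $1/n$ for every $g\in\GG$.
\begin{enumerate}
\item[(a)] For some $g\in\GG$, it makes at least $c(n\eta^{-j})^{\alpha_j}$ calls on average.
\item[(b)] If its calls do not depend on $\ys$, this bound improves to $cn\eta^{-j}$.
\end{enumerate}
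Both statements remain true if a call also returns all derivatives of $g$ that exist at the chosen point.
\end{proposition}

Together with \eqref{eq:upper}, this yields the main result.

\begin{theorem}\label{th:main}
For all $n\ge n_0$ and $0<\epsilon\le1/2$,
\[
\Psi(n,\epsilon)\ \lesssim\ N^\star(n,\epsilon)\ \lesssim\ \Psi(n,\epsilon)\log^{k+2}(1/\epsilon).
\]
In particular, $N^\star(n,\epsilon)=\epsilon^{-\kappa+o(1)}$ for fixed $n$, and $\kappa=0$ if and only if $r\ge d-k+1$.
\end{theorem}

The range $r\ge d-k+1$ is precisely the one in which Sard's theorem holds for these H\"older classes; see \citet{bates} for the endpoint.

The exponents have a simple interpretation. Suppose that $k-j$ outputs can be matched by adjusting $k-j$ inputs. There remain $j$ outputs and $m=d-k+j$ inputs. If these outputs are nearly flat on a cube of side $\delta$, they can be shifted there by $\delta^r$ with no trace outside the cube. Of the $\delta^{-m}$ cubes, about $\delta^{rj-m}$ are then candidates for matching the data. Each could carry posterior mass $\delta^m/\epsilon^j$. Setting this mass equal to $1/n$ leaves $(n\epsilon^{-j})^{\alpha_j}$ candidates to inspect. The main work in the lower bound is to reconcile such flatness with a bounded density, which is possible when $m>rj$.

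Table~\ref{tab} shows that the worst $j$ may lie strictly between $1$ and $k$. For fixed $r$ and $k$, the exponent $\kappa$ tends to $k$ as $d\to\infty$, so the possible gain in the exponent shrinks with the number of inputs.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
$d=8$ & $2$ (4) & $2/3$ (2) & $2/5$ (1) & $1/5$ (1) & $0$\\
$d=20$ & $16/5$ (4) & $12/5$ (4) & $8/5$ (4) & $10/9$ (2) & $8/9$ (2)
\end{tabular}
\caption{The optimal exponent $\kappa$ for $k=4$, with the maximizing $j$ in parentheses. Rejection sampling has exponent $4$.}\label{tab}
\end{table}

\subsection{Static designs}

Call a procedure \emph{static} if its calls do not depend on the data, although they may depend on earlier outputs. This includes QMC and randomized QMC on some or all of the inputs. Any processing of the simulations is allowed, such as regression adjustment or the training of a neural network. Proposition~\ref{pr:lower}(b) with $j=k$ and $\eta=\epsilon$ reads as follows.

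\begin{corollary}\label{co:static}
Let $d>rk$. There is $c'>0$ such that, for $n_0\le n\le c'\epsilon^{k-d/r}$, every static procedure that estimates $\pi_\epsilon(\phi_0\mid\ys)$ with mean squared error at most $1/n$ on $\GG$ makes $\gtrsim n\epsilon^{-k}$ calls on average for some $g\in\GG$.
\end{corollary}

Rejection sampling attains this order. So the fading gain seen by \citet{bc} cannot be repaired, in the worst case and beyond a constant factor, by a better point set or by extending QMC to the noise. An improvement in order requires calls that adapt to the data.

\subsection{The exact posterior}

At $\epsilon=0$, the threshold separates a nearly parametric rate from impossibility. No smoothness of the likelihood is assumed.

\begin{theorem}\label{th:exact}
(a) Let $r>d-k+1$ and $n\ge2$. With suitable $\epsilon$ and $T$, Algorithm 1 has mean cost $\lesssim n\log^{k+2}n$ and satisfies
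\[
\EE\big\{\hat\phi-\pi_0(\phi\mid\ys)\big\}^2\le1/n
\]
for every $g\in\GG$ and every $1$-Lipschitz $\phi$ with $|\phi|\le1$.

(b) Let $r<d-k+1$. No procedure whose mean number of calls is bounded on $\GG$ estimates $\pi_0(\phi_0\mid\ys)$ with mean squared error at most $1/n_0$ for every $g\in\GG$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

Control of the uniform variates always lowers the exponent of $1/\epsilon$ in the cost of ABC on $\GG$. It lowers the exponent to zero exactly under the hypothesis of Sard's theorem. One derivative-free algorithm is optimal, up to logarithms, in all regimes.

These are minimax statements, averaged over data from the model. The hard simulators depend on $n$ and $\epsilon$, and a given simulator may be much easier. We count simulator calls and returned points, not the work of maximizing over the sets $S_Q$, measuring them or sampling from them. The constants grow quickly with $d$, and Algorithm 1 needs to know $r$ and $A$. We have not tested it numerically. The correct power of the logarithm remains open, as does the case $r=d-k+1$ of Theorem~\ref{th:exact}.

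\section{Appendix}

\subsection{Proofs of the upper bounds}

\subsubsection{Proof of Proposition \ref{pr:vol}}

Let $\Lambda\ge1$ be valid in Theorem~\ref{th:kp} for all $m\le2k$, and let $x$ belong to the set in question. By the Cauchy--Binet formula, the squares of the $i\times i$ minors of $\nabla P(x)$ sum to at least $(\sigma_1\cdots\sigma_i)^2$. So some submatrix, with rows $I$ and columns $J$, has determinant at least $c\sigma_1\cdots\sigma_i\ge cv$ in absolute value. Its cofactors are at most $\sigma_1\cdots\sigma_{i-1}$ in absolute value. By Cramer's rule, its smallest singular value is at least $c'\sigma_i$. Here $c,c'\in(0,1]$ depend only on $d,k$. Take $K=3\Lambda/c'$.

By Fubini's theorem we may fix $I$, $J$ and the coordinates outside $J$. Write $p(z)$ and $\tilde E(z)$ for the components $I$ of $P$ and $E$, as functions of $z=x_J\in[0,1]^i$. Let $\Omega$ be the set where the smallest singular value of $\nabla p$ is at least $3\Lambda$. It suffices to prove
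\begin{equation}\label{eq:slice}
\vol\big\{z\in\Omega:\ |\det\nabla p(z)|\ge cv,\ \ |p(z)+\tilde E(z)-y_I|\le e\big\}\le Ce^i/v .
\end{equation}

The graphs $\{(z,p(z)):z\in\Omega\}$ form a semialgebraic family indexed by the coefficients of $p$. By Theorem~\ref{th:kp}, each is a union of $\Lambda$-quasi-convex pieces, whose number is bounded in terms of $i$ and $s$. A path $(z(t),p(z(t)))$ in the graph has speed at least $3\Lambda|z'(t)|$. For two points of the same piece, it follows that
\[
3\Lambda|z-\tilde z|\le\Lambda\big(|z-\tilde z|+|p(z)-p(\tilde z)|\big).
\]
Thus $|p(z)-p(\tilde z)|\ge2|z-\tilde z|$. As $\tilde E$ is $1$-Lipschitz, $p+\tilde E$ is injective on the projection of each piece. Almost everywhere on $\Omega$ we have $\|(\nabla p)^{-1}\nabla\tilde E\|\le1/3$, and so $|\det\nabla(p+\tilde E)|\ge(2/3)^i|\det\nabla p|$. The area formula for Lipschitz maps, applied to each piece, gives \eqref{eq:slice}. \qed

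\subsubsection{Proof of Proposition \ref{pr:var}}

Given $g$ and $y$, the numbers $p_Q$ are deterministic and are defined for all dyadic cubes up to level $L$. Put $\mu_Q=\int_{\Acc\cap Q}\phi$ and $z_Q=\vol(\Acc\cap Q)$, so that $|\mu_Q|\le z_Q\le M_Q$. If $p_Q=0$, then \eqref{eq:envelope} for $Q$ or an ancestor gives $z_Q=0$, and we omit such cubes.

Let $I_Q$ indicate that $Q$ is activated and kept, so that $\EE I_Q=p_Q$. The sums
\[
X_\ell=\sum_{Q\text{ of level }\ell}I_Q\,\mu_Q/p_Q
\]
form a martingale starting from $X_{-1}=Z(\phi)$. Since the coins are independent,
\[
\EE(X_\ell-X_{\ell-1})^2=\sum_{Q\text{ of level }\ell}\mu_Q^2\Big(\frac1{p_Q}-\frac1{p_{Q'}}\Big).
\]
A term vanishes unless $p_Q=TM_Q$, and it is then at most $z_Q^2/(TM_Q)\le z_Q/T$. Each of the $L+1$ levels therefore contributes at most $Z_\epsilon(y)/T$ to the variance.

Given the kept cubes, $\hat Z(\phi)$ has mean $X_L$. Its expected conditional variance is at most $\sum_Q\vol(S_Q)z_Q/(p_QN_Q)\le Z_\epsilon(y)/T$, where the sum is over cubes of level $L$ with $\vol(S_Q)>0$. \qed

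\subsubsection{Proof of Proposition \ref{pr:cost}}

Let $\tau=T\epsilon^k\ge1$. At level $L$, the sets $S_Q$ lie in $\{|g-y|\le3\cdot2^r\epsilon\}$, which has volume $\lesssim\epsilon^k$. Step 3 thus makes $\lesssim\tau+\sum_Qp_Q$ calls on average. Each kept cube triggers a bounded number of calls in Step 2. The mean cost is therefore
\[
\lesssim\tau+\sum_{\ell=0}^L\ \sum_{Q\text{ of level }\ell}\EE\min(1,TM_Q).
\]

Fix $Q$. The singular values of $(\delta/h)\nabla P_Q$ on $Q$ are $\lesssim\delta/h\le1/\epsilon$. Round each of them up to a value $\lambda_l\in\{K,2K,4K,\dots\}$. This divides $Q$ into $\lesssim\log^k(1/\epsilon)$ classes, which do not depend on $y$. On a class, $i(u)$ is a constant $i$, and $v(u)\asymp v:=\lambda_1\cdots\lambda_i\lesssim(\delta/h)^i$.

By Theorem~\ref{th:yomdin}, the image of the class under $P_Q$ is covered by $\lesssim v$ balls of radius $h$. The set $S_Q$ can meet the class only if $y$ is within $3h$ of one of their centres. This has probability $\lesssim vh^k$. The contribution of the class to $\EE\min(1,TM_Q)$ is hence
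\[
\lesssim vh^k\min\Big\{1,\ \frac{T\delta^d(\epsilon/h)^i}{v}\Big\}
\lesssim\delta^d\cdot\delta^{rj}\min\big\{\delta^{-m},\ \tau\epsilon^{-j}\big\},
\]
where $j=k-i$ and $m=d-k+j$.

Consider the factor after $\delta^d$. For $j=0$ it is at most $\tau$. For $j\ge1$ and $\alpha_j\le0$ it is at most $\delta^{rj-m}\le1$. For $\alpha_j>0$, the inequality $\min(a,b)\le a^{1-\alpha_j}b^{\alpha_j}$ bounds it by $(\tau\epsilon^{-j})^{\alpha_j}$. In all cases it is at most $\Psi(\tau,\epsilon)$. Sum over the classes, the $\delta^{-d}$ cubes of each level and the $L+1$ levels. \qed

\subsubsection{Proof of Corollary \ref{co:mixed}}

Take $T=(L+2)\epsilon^{-k}$. The acceptance probability given $\omega$ satisfies $Z_\epsilon(y\mid\omega)\lesssim\epsilon^k$. By Proposition~\ref{pr:var}, one run is unbiased, with variance at most
\[
\EE\big[\epsilon^kZ_\epsilon(y\mid\omega)+Z_\epsilon(y\mid\omega)^2\big]\lesssim\epsilon^kZ_\epsilon(y).
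\]
By \eqref{eq:mse}, a constant multiple of $n$ runs gives precision $n$. The data have density at most $B$ and are independent of the simulated $\omega$. So Proposition~\ref{pr:cost} bounds the mean cost of each run by a constant times $\epsilon^{-\kappa}\log^{k+2}(1/\epsilon)$. \qed

\subsection{Proofs of the optimality results}

In the next two proofs, $j$ is fixed with $\alpha_j>0$, and $m=d-k+j$. Thus $m>rj\ge j$. Hidden constants depend only on $d,k,r$. Let $V$ be the $j\times m$ matrix with columns $v_a=(1,a,\dots,a^{j-1})^{\top}$, $a=1,\dots,m$. Any $j$ of its columns are linearly independent.

\subsubsection{A flat simulator with bounded density}

\begin{lemma}\label{le:flat}
For every $\sigma_0\in(0,1]$ there is a map $G_0:[0,1]^m\to\R^j$ with $\|G_0\|_r\lesssim1$ and the following properties.
\begin{enumerate}
\item[(i)] The image of Lebesgue measure under $G_0$ has density $\lesssim1$.
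\item[(ii)] The set $[1/3,2/3]^m$ contains disjoint cubes of side $\Delta$ and total volume $\gtrsim1$, on each of which $G_0$ is affine with Jacobian $\sigma V$. Here $\sigma\asymp\sigma_0$ and $\Delta^{m-j}\asymp\sigma^j$.
\item[(iii)] The image of $\phi_0(u)\dd u$ under $G_0$ has density $\gtrsim1$ on $G_0([1/3,2/3]^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $G_0(u)=\sum_aF_a(u_a)v_a$, where the $F_a$ are smooth staircases with complementary digits.

\emph{Step 1: digits.} Fix a prime $t\ge m$, and put $q=t^m$ and $b=t^j$, so that $q>b^r$. Let $D_a$ be the set of integers in $[0,q)$ whose digits in base $t$ vanish outside the positions $a,\dots,a+j-1$ modulo $m$. It has $b$ elements, all at most $q-2$. Each position is used by exactly $j$ of the sets $D_a$.

The map $(e_a)\mapsto\sum_ae_av_a$ from $\prod_aD_a$ to $(\Z/q\Z)^j$ is injective. Indeed, at the lowest position where two tuples differ, equality of their images would give a nontrivial relation modulo $t$ between $j$ columns of $V$. Their Vandermonde determinant excludes this. As $b^m=q^j$, the map is a bijection.

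Let $X_a=\sum_{i\ge1}e_{a,i}q^{-i}$, with independent digits $e_{a,i}$ uniform on $D_a$. The first $\ell$ terms of $\sum_aX_av_a$ have a sum that is uniform on $q^{-\ell}\Z^j/\Z^j$. So $\sum_aX_av_a$ is uniform modulo $\Z^j$, and has density at most one on $\R^j$.

Call a law \emph{$a$-regular} if it is the law of $X_a$ plus an independent variable. Translates and mixtures of such laws are $a$-regular. If the $Y_a$ are independent with $a$-regular laws, then $\sum_aY_av_a$ has density at most one. For $W$ uniform on $[0,1]$ and independent of the digits, the law $\mu_{a,\ell}$ of
\[
\sum_{i\le\ell}e_{a,i}q^{-i}+q^{-\ell}W
\]
is $a$-regular, because the base-$t$ digits of $W$ in the permitted positions supply the tail of $X_a$.

\emph{Step 2: staircases.} Let $\zeta=1/(3q-3)$ and $J=[-\zeta,1-2\zeta]$. The intervals $(e+J)/q$, $e\in D_a$, are disjoint and lie in the interior of $J$. Choose $\bar\ell\ge0$ with $(b/q)^{\bar\ell}\asymp\sigma_0$, and put
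\[
\gamma_\ell=\tfrac18\min(\ell+1,\ \bar\ell-\ell+1)^{-2},\qquad0\le\ell\le\bar\ell .
\]
Then $\sum_\ell\gamma_\ell\le1/2$ and $\gamma_{\bar\ell}=1/8$.

The interval of level $0$ is $[1/3,2/3]$, and its \emph{target} is $J$. For $\ell<\bar\ell$, cut each interval of level $\ell$ into $b$ equal intervals of level $\ell+1$, alternating with $b+1$ equal \emph{gaps of level $\ell$}. The gaps together take a fraction $\gamma_\ell$ of the length. If the parent has target $z+q^{-\ell}J$, its children have targets $z+q^{-\ell-1}(e+J)$, $e\in D_a$, in increasing order. Intervals of level $\ell$ have length $\asymp b^{-\ell}$.

We require $F_a$ to increase, to map each interval onto its target, and to satisfy $F_a(0)=-R$ and $F_a(1)=R$. The constant $R\ge2$ is fixed in Step 4. Call \emph{pieces} the gaps, the intervals of level $\bar\ell$, and the two outer thirds of $[0,1]$. The outer thirds have level $-1$, with $\gamma_{-1}=1$. A piece of level $\ell$ has length $\lambda\asymp\gamma_\ell b^{-\ell}$, and $F_a$ must rise across it by $\asymp q^{-\ell}$. Adjacent pieces have consecutive levels, so their lengths and mean slopes are comparable.

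Make $F_a$ affine on the intervals of level $\bar\ell$. Near each junction of two pieces, make it affine with the mean slope of the piece of higher level. Fill in smoothly: after rescaling a piece to unit length and unit rise, let the derivative pass through fixed narrow cutoffs from its end values to the positive constant that gives the correct rise. Then, on a piece of level $\ell$,
\begin{equation}\label{eq:stairs}
F_a'\asymp q^{-\ell}/\lambda,\qquad |F_a^{(i)}|\lesssim q^{-\ell}/\lambda^i\lesssim\lambda^{r-i}\quad(1\le i\le s+1).
\end{equation}
The last inequality holds because $q>b^r$ and $\gamma_\ell\gtrsim(\ell+2)^{-2}$.

This implies $\|F_a\|_r\lesssim1$. For $s=0$ it is immediate. For $s\ge1$, take $x,x'$, and let $\lambda$ be the larger length of the pieces that contain them. If $|x-x'|\ge c\lambda$, use $|F_a^{(s)}|\lesssim\lambda^{r-s}$ at both points. Otherwise, for small $c$, the pieces are equal or adjacent, and the increment of $F_a^{(s)}$ is $\lesssim\lambda^{r-s-1}|x-x'|\lesssim|x-x'|^{r-s}$.

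\emph{Step 3: properties (i) and (ii).} By \eqref{eq:stairs}, the pieces of level $\ell\ge0$ contribute a density $\lesssim\gamma_\ell(q/b)^\ell$ to the law of $F_a(U_a)$. This contribution is carried by the targets of level $\ell$, on which a translate of $\mu_{a,\ell}$ has density $(q/b)^\ell$. The outer pieces contribute a bounded density on $[-R,R]$, which is dominated by a constant times a mixture of translates of $\mu_{a,0}$. Since $\sum_{\ell\ge0}\gamma_\ell\le1/2$, the law of $F_a(U_a)$ is at most a constant times an $a$-regular law. Step 1 now gives (i).

The products of intervals of level $\bar\ell$ give (ii), with $\Delta\asymp b^{-\bar\ell}$ and $\sigma\asymp(b/q)^{\bar\ell}$.

\emph{Step 4: property (iii).} Any $m-1\ge j$ columns of $V$ span $\R^j$, so its kernel contains a vector $\nu$ with no zero entry. Scale it so that $\nu_1>0$ and all $|\nu_a|\ge4$, and take $R=\max_a|\nu_a|+2$. The box $\nu+[-2,2]^m$ lies in a product of ranges of outer pieces. The vector $(F_a(U_a))_a$ therefore has density $\gtrsim1$ on it. When this vector is in the box, $F_1(U_1)\ge2\ge F_1(2/3)+1$, so $\phi_0(U)\gtrsim1$. Since $V\nu=0$, the image under $V$ of Lebesgue measure on the box has density $\gtrsim1$ on $V[-1,1]^m$. This set contains $G_0([1/3,2/3]^m)$.
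\end{proof}

\subsubsection{Proof of Proposition \ref{pr:lower}}

Let $\tilde n=n/C_2$, where $C_2\ge1$ is chosen at the end. Until then, no hidden constant depends on $C_2$. The hypothesis, with $C\ge1$, implies $\eta\le1$. Define $\delta$ by $\delta^m=\eta^j/\tilde n$, apply Lemma~\ref{le:flat} with $\sigma_0=\delta^{r-1}$, and put
\[
h=\sigma\delta\asymp\delta^r,\qquad\lambda=4\eta/h .
\]
Then
\begin{equation}\label{eq:scales}
\delta^{rj-m}=(\tilde n\eta^{-j})^{\alpha_j}\asymp\tilde n\lambda^{-j}.
\end{equation}
By taking $n_0$ and $C$ large, we make $\tilde n$ as large, and $\lambda$ as small, as needed. In particular $\delta\le1$ and $\eta\le1/4$.

\emph{Step 1: boxes and columns.} On each cube of Lemma~\ref{le:flat}(ii), use the linear coordinates $(Vu,u_{j+1},\dots,u_m)/\delta$. A \emph{box} is a translate of $[-3,3]^m$ in these coordinates. The number $(\Delta/\delta)^{m-j}\asymp\delta^{rj-m}$ is large, so each cube contains a cubic array of boxes with $\asymp\Delta/\delta$ boxes per side. A \emph{column} consists of the boxes of one array that share their first $j$ coordinates. There are $\asymp h^{-j}$ columns, each with $\asymp\delta^{rj-m}$ boxes.

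In centred coordinates $(x,w)\in[-3,3]^j\times[-3,3]^{m-j}$ on a box, $G_0=z+hx$, where $z$ depends only on the column. A box contributes a density $\asymp\delta^mh^{-j}$ on its image, so a column contributes a density $\asymp1$. By Lemma~\ref{le:flat}(i), almost every point lies in the images of a bounded number of columns.

Let $\Xi=\{\xi\in\lambda\Z^j:|\xi|\le1/2\}$, which has $|\Xi|\asymp\lambda^{-j}$ elements. By \eqref{eq:scales}, each column contains $n'\asymp\tilde n$ disjoint \emph{groups} of $|\Xi|$ boxes.

\emph{Step 2: concentrating a box.} Let $p=s+2$ and $\chi(t)=\{1-(t-1)_+^p\}_+^p$. This function is of class $C^{s+1}$, equals one for $t\le1$, and vanishes for $t\ge2$. For $\xi\in\Xi$, put
\[
H_\xi(x,w)=\xi+\rho\,(x-\xi),\qquad\rho=1-(1-\lambda)\chi(|x|)\chi(|w|).
\]
The map $H_\xi$ takes values in $[-3,3]^j$, and equals $x$ unless $|x|,|w|<2$. We claim that the image of Lebesgue measure on $[-3,3]^m$ under $H_\xi$ has a density $\psi_\xi$ with
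\begin{equation}\label{eq:profile}
\psi_\xi(x')\gtrsim\lambda^{-j}\ \text{ for }|x'-\xi|\le\lambda/2,\qquad\quad
\sum_{\xi\in\Xi}\psi_\xi\lesssim\lambda^{-j}.
\end{equation}
The first bound comes from the region $|x|,|w|\le1$, where $\rho=\lambda$.

For the second, fix $w$ and write $\rho=\rho_0+(1-\rho_0)\{1-\chi(|x|)\}$, with $\rho_0\in[\lambda,1]$. As $|\xi|\le1/2$, we have $\nabla_x\rho\cdot(x-\xi)\ge(1-\rho_0)|\chi'(|x|)|/2$. So $x\mapsto H_\xi$ preserves each ray from $\xi$ and increases along it. It is injective, and its Jacobian determinant is
\[
\rho^{j-1}\{\rho+\nabla_x\rho\cdot(x-\xi)\}.
\]
Also $|H_\xi-\xi|\lesssim\rho$. We bound the density at $x'=H_\xi(x,w)$ in three cases.
\begin{itemize}
\item If $\rho>1/2$, it is at most $2^j$.
\item If $\rho\le2\rho_0$, it is at most $\rho_0^{-j}$, and $|x'-\xi|\lesssim\rho_0$.
\item If $2\rho_0<\rho\le1/2$, then $1-\rho_0\ge3/4$, $\chi(|x|)\ge1/2$ and $1-\chi(|x|)\ge\rho/2$. The formula for $\chi$ gives $|\chi'(|x|)|\gtrsim\rho^{1-1/p}$. The density is therefore $\lesssim\rho^{1/p-j}\lesssim\max(\lambda,|x'-\xi|)^{1/p-j}$.
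\end{itemize}
Each of these bounds sums over $\xi\in\Xi$ to $\lesssim\lambda^{-j}$, uniformly in $x'$ and $w$. For the second case this uses $\rho_0\ge\lambda$. For the third it uses the local integrability of $|x|^{1/p-j}$ on $\R^j$. Integration over $w$ proves \eqref{eq:profile}.

\emph{Step 3: a random simulator.} Independently in each group, label the boxes by a uniformly random bijection with $\Xi$. Give each labelled box an independent fair bit. On a box with bit $1$ and label $\xi$, let $G=z+hH_\xi$. Elsewhere let $G=G_0$. Finally, put
\[
g(u)=\big(G(u_1,\dots,u_m),\,u_{m+1},\dots,u_d\big)\in\R^k .
\]
The perturbations have derivatives of order $i\le s+1$ of size $\lesssim h\delta^{-i}\asymp\delta^{r-i}$. Their supports are $\gtrsim\delta$ apart. Hence $\|g\|_r\lesssim1$. Each label occurs once in each group, so \eqref{eq:profile} shows that the density contributed by a group grows by at most a constant factor. Hence $f\lesssim1$. All of the finitely many realizations of $g$ thus belong to $\GG$.

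\emph{Step 4: random data.} For each column and each $\xi\in\Xi$, define the \emph{window}
\[
\{y'\in\R^j:|y'-z-h\xi|\le\eta\}\times[1/4,3/4]^{k-j}.
\]
There are $\asymp\eta^{-j}$ windows, each of volume $\asymp\eta^j$. Those of one column are disjoint, since $h\lambda=4\eta$. By Step 1, the windows have bounded overlap.

Choose a window uniformly at random, and $y$ uniformly in it, independently of $g$. The density of $y$ is $\lesssim1$. The perturbations do not meet the set $\{\phi_0>0\}$, so Lemma~\ref{le:flat}(iii) gives $f\gtrsim1$ on all windows, for every realization of $g$. Consequently, the mean squared error and the mean number of calls for data $y$ are at most a constant times their values for data $\ys\sim f$.

Let $f_{\phi_0}$ be the density of the image of $\phi_0(u)\dd u$ under $g$. Let $\bar f$ and $\bar f_{\phi_0}$ be the averages of $f$ and $f_{\phi_0}$ over the ball of radius $\epsilon$ around $y$, or their values at $y$ if $\epsilon=0$. Almost surely,
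\begin{equation}\label{eq:ratio}
\pi_\epsilon(\phi_0\mid y)=\bar f_{\phi_0}/\bar f,\qquad1\lesssim\bar f_{\phi_0}\le\bar f\lesssim1,
\end{equation}
and $\bar f_{\phi_0}$ does not depend on the labels or bits.

Call a box \emph{special} if it lies in the column of the chosen window and carries its label $\xi$. There are $n'$ special boxes. Given the labels, $\bar f$ is an affine function of the bits. Throughout the ball around $y$, the first $j$ coordinates are within $2\eta=h\lambda/2$ of $z+h\xi$. By \eqref{eq:profile}, a special box with bit $1$ contributes $\gtrsim\delta^m(h\lambda)^{-j}\asymp1/\tilde n$ to $\bar f$. With bit $0$ it contributes $\lesssim\lambda^j/\tilde n$. For small $\lambda$, each special bit therefore has coefficient $\gtrsim1/\tilde n$.

\emph{Step 5: the search.} Condition on the window, on $y$ and on the random choices of the procedure. A call \emph{visits} the box, if any, whose interior contains its first $m$ coordinates. Let it reveal the label and the bit of that box. This determines $g$ near the point, including any derivatives. Let $N'$ be the number of calls in the chosen column, and $S$ the number of special boxes visited.

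While fewer than half of the boxes of a group have been visited, a call to a new one finds the special box with conditional probability at most $2/|\Xi|$. At most $2N'/|\Xi|$ groups ever have half of their boxes visited. Therefore
\[
\EE S\le4\,\EE N'/|\Xi| .
\]

Condition further on the whole run, on all labels, and on all bits except those of the unvisited special boxes. These $n'-S$ bits are still independent and fair. By Step 4, the conditional variance of $\bar f$ is $\gtrsim(n'-S)/\tilde n^2$. The same holds for $\pi_\epsilon(\phi_0\mid y)$, because $x\mapsto\bar f_{\phi_0}/x$ is bi-Lipschitz on the range in \eqref{eq:ratio}. The estimate is fixed under this conditioning. After averaging over everything, its mean squared error is $\gtrsim(n'-\EE S)/\tilde n^2$.

If $\EE N'\le n'|\Xi|/8$, this error is $\gtrsim1/\tilde n=C_2/n$. By Step 4 and the hypothesis it is also $\lesssim1/n$. Fix $C_2$ so large that these bounds are incompatible. Then
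\[
\EE N'>n'|\Xi|/8\asymp\delta^{rj-m}\asymp(n\eta^{-j})^{\alpha_j},
\]
and Step 4 gives (a). If the calls do not depend on the data, they are independent of the chosen column, which is uniform among $\asymp\delta^{-rj}$ columns. The mean total number of calls is then $\gtrsim\delta^{-rj}\,\EE N'\gtrsim\delta^{-m}\asymp n\eta^{-j}$. This is (b). \qed

\subsubsection{Proof of Theorem \ref{th:main}}

The upper bound is \eqref{eq:upper}. Proposition~\ref{pr:lower}(a), with $\eta=\epsilon$, covers every term $(n\epsilon^{-j})^{\alpha_j}$ that exceeds $Cn$. It remains to prove $N^\star(n,\epsilon)\ge n$.

Fix $g\in\GG$, and let $N$ be the number of returned points. Divide the range of $u_1$ into equal cells, and let $\phi$ take independent random signs on them. Averaged over the signs, the squared error is the sum over the cells of $(\text{weight}-\text{posterior mass})^2$. At most $N$ cells contain a returned point, and their weights sum to one. If their total posterior mass is $\varpi$, the sum is at least $(1-\varpi)^2/N$, by the Cauchy--Schwarz inequality. The ABC posterior has a density, so $\varpi\to0$ almost surely as the cells shrink. By Fatou's lemma and Jensen's inequality, $1/n\ge\EE[1/N]\ge1/\EE N$.

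Finally, $\alpha_j\le0$ means $r\ge1+(d-k)/j$. This holds for all $j$ exactly when $r\ge d-k+1$. \qed

\subsubsection{Proof of Theorem \ref{th:exact}}

For (b), we have $\alpha_1>0$. Apply Proposition~\ref{pr:lower}(a) with $j=1$, $n=n_0$ and $\epsilon=0$, and let $\eta\to0$.

For (a), we have $\Psi(n,\epsilon)=n$. It suffices to find $b>0$ such that, uniformly in $g$ and $\phi$,
\begin{equation}\label{eq:bias}
\EE\big|\pi_\epsilon(\phi\mid\ys)-\pi_0(\phi\mid\ys)\big|\lesssim\epsilon^b .
\end{equation}
Indeed, the difference is bounded by $2$, so its mean square obeys the same bound. We can then run Algorithm 1 at precision $4n$, with $\epsilon$ a small multiple of $n^{-1/b}$.

\emph{Near-critical points.} For $0<\gamma\le1$, let $\Sigma_\gamma$ be the set where the $k$th singular value of $\nabla g$ is at most $\gamma$. As $r>1$, we may choose a dyadic $\delta$ with $\delta^{r-1}\asymp\gamma$. Let $Q$ be a dyadic cube of side $\delta$, and $h=C_0\delta^r$. By \eqref{eq:interp}, on $\Sigma_\gamma\cap Q$ the last singular value of $(\delta/h)\nabla P_Q$ is $\lesssim1$, and the others are $\lesssim\delta/h$. By Theorem~\ref{th:yomdin}, $g(\Sigma_\gamma\cap Q)$ is covered by $\lesssim(\delta/h)^{k-1}$ balls of radius $2h$. Since $f\le B$,
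\[
\vol(\Sigma_\gamma)\le B\vol\big(g(\Sigma_\gamma)\big)\lesssim\delta^{-d}\delta^{k-1}h\asymp\gamma^{b_0},
\qquad b_0=\frac{r-(d-k+1)}{r-1}\in(0,1].
\]

\emph{Regular points.} The Jacobian of $g$ is $\beta$-H\"older, with $\beta=\min(1,r-1)$. Divide the unit cube into equal subcubes whose side is of order $\gamma^{1/\beta}$, with a small enough constant. Let $R$ be a subcube not contained in $\Sigma_\gamma$. As in the proof of Proposition~\ref{pr:vol}, at some point of $R$ there are $k$ columns $J$ of $\nabla g$ that form a matrix with smallest singular value $\gtrsim\gamma$. By the choice of the side, $\Phi(u)=(g(u),u_{J^c})$ is injective on $R$. Its inverse has Lipschitz constant $\lesssim1/\gamma$, and $|\det\nabla\Phi|\gtrsim\gamma^d$.

Take a cutoff $0\le\chi_R\le1$ supported in the interior of $R$, with $\int_R(1-\chi_R)\lesssim\gamma\vol(R)$ and Lipschitz constant $\lesssim\gamma^{-1-1/\beta}$. The image of $\phi\chi_R\dd u$ under $\Phi$ has density $(\phi\chi_R/|\det\nabla\Phi|)\circ\Phi^{-1}$, extended by zero. This function is $\beta$-H\"older, with norm at most a constant times a fixed power of $1/\gamma$.

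Integrate out $u_{J^c}$ and sum over $R$. The density $f_\phi$ of the image of $\phi\dd u$ under $g$ is then the sum of two functions. One has $L^1$ norm $\lesssim\gamma^{b_0}$. The other has bounded support and $\beta$-H\"older norm $\lesssim\gamma^{-b_1}$, for some $b_1$ depending only on $d,k,r$. With a bar denoting the average over balls of radius $\epsilon$,
\[
\|\bar f_\phi-f_\phi\|_{L^1}\lesssim\gamma^{b_0}+\gamma^{-b_1}\epsilon^\beta .
\]
For $\gamma=\epsilon^{\beta/(b_0+b_1)}$, this is $\lesssim\epsilon^b$ with $b=\beta b_0/(b_0+b_1)$. The same bound holds for $f$, which is the case $\phi=1$. At almost every $y$ with $f(y)>0$,
\[
f\cdot\{\pi_\epsilon(\phi\mid y)-\pi_0(\phi\mid y)\}=\pi_\epsilon(\phi\mid y)\,(f-\bar f)+(\bar f_\phi-f_\phi).
\]
Taking absolute values and integrating over $y$ gives \eqref{eq:bias}. \qed

\end{document}
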